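# Continuity of Network Embeddings Forces a Krein Inner Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network embedding methods score each pair of vertices by a similarity measure between their embedding vectors. When this measure is a Euclidean or Krein inner product, the learned scores are known to converge, under regularity conditions, to a regular function of the latent features of the vertices. We ask which other similarity measures behave in this way. For an arbitrary continuous similarity measure on a compact space, we prove a dichotomy. Either the limiting scores are continuous for every graphon and sampling scheme with continuous sampling weights, or there is an infinitely differentiable graphon on which every optimal embedding tears an interval of latent features into two clusters. We then show that in dimension at least three, every real-analytic similarity measure of the first kind is, after a change of coordinates, a Krein inner product passed through a log-concave link. This classification is false in dimension two. Under a mild further condition, a similarity measure of the second kind also splits a community of a stochastic block model, for a suitable sampling scheme.

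## 1 Introduction

A network embedding assigns to each vertex a point in some space, in such a way that a similarity measure between points predicts the edges. Many similarity measures are in use. They include inner products, cosines, Euclidean distances (Hoff et al., 2002), hyperbolic distances (Nickel and Kiela, 2017) and neural networks. The learned points are then often clustered, and a gap between two groups is read as a feature of the network. This reading is sound only if the method does not create gaps of its own.

Davison and Austern (2023) study embeddings learned by subsampling a graph drawn from a graphon. They prove that the embeddings *decouple*: the learned score of two vertices is asymptotically a function of their latent features. They also recommend replacing the Euclidean inner product by an indefinite, or Krein, inner product, which can represent more graphons. Their proof averages the embedding vectors of similar vertices, so it needs a bilinear similarity measure and a convex loss. One might expect these to be conveniences, and hope to gain more by using richer similarity measures.

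We show that they are essentially forced, once the limit is required to be continuous. Our contributions are as follows.

a) We give a necessary and sufficient condition on a similarity measure for its limiting embeddings to depend continuously on the latent features, whatever the graphon. When the condition fails, we construct a smooth graphon whose optimal embeddings contain spurious clusters.

b) We classify the real-analytic similarity measures satisfying this condition in dimension $d\ge3$. Each is a log-concave link applied to a Krein inner product of rank at most $d+1$. We assume no linear structure on the embedding space and no non-degeneracy of derivatives. In dimension two we give a counterexample of infinite rank.

c) We show that for a wide class of similarity measures violating the condition, decoupling itself fails on a stochastic block model.

### 1.1 Motivation

Let $S$ be the embedding space and $B:S\times S\to\mathbb R$ the similarity measure. Let $\mathcal G_n$ be a graph with adjacency matrix $(a_{ij})$. Stochastic gradient descent on random subsamples $\mathcal S(\mathcal G_n)$ seeks a minimizer $(\widehat\omega_1,\dots,\widehat\omega_n)\in S^n$ of

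$$
\mathcal R_n(\omega_1,\dots,\omega_n)=\sum_{i\ne j}\mathbb P\big((i,j)\in\mathcal S(\mathcal G_n)\mid\mathcal G_n\big)\,\ell\big(B(\omega_i,\omega_j),a_{ij}\big). \tag{1}
$$

Here $\ell(y,p)=\log(1+e^y)-py$ is the cross-entropy loss. The fitted edge probability is $\sigma(B)$, where $\sigma(y)=(1+e^{-y})^{-1}$. Since $B$ is arbitrary, this covers every link function with values in $(0,1)$.

Misspecification is the normal situation, since there is no reason for the graphon to have the form $\sigma(B)$. We therefore ask for guarantees which hold for all graphons.

- **Q1:** For which $B$ do vertices with nearby latent features always receive nearby scores?
- **Q2:** Is any such $B$ essentially different from a Krein inner product?
- **Q3:** For the remaining $B$, can even vertices with identical latent features be separated?

### 1.2 Overview of results

We first state a special case, on the embedding space used by Davison and Austern. It follows from Theorems 4 and 5.

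**Theorem 1.** *Let $S=[-A,A]^d$ with $d\ge3$. Let $B$ be symmetric and real-analytic, with $B(0,\cdot)$ constant and $B(a,\cdot)\ne B(b,\cdot)$ for $a\neq b$. Suppose that*

$$
\sigma\big(B(\omega,\omega')\big)=F\big(\langle\phi(\omega),I_{d_1,d_2}\phi(\omega')\rangle\big) \tag{2}
$$

*for a homeomorphism $\phi$ onto a convex set and an increasing $F$ such that $F$ and $1-F$ are log-concave. Then, for every model with continuous positive sampling weights, each limit of the learned scores is a continuous function of the latent features.*

*If $B$ has no such representation, there is a $C^\infty$ graphon for which, under uniform vertex sampling, the minimizers of (1) divide an interval of latent features into two separated clusters with probability tending to one.*

We make two observations.

i) The first alternative is close to the class treated by Davison and Austern (2023, Appendix A), who allow Krein inner products with symmetric, strictly log-concave links. In this sense their hypotheses are necessary.

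ii) There is a trade-off between flexibility and continuity. Under the first alternative, every matrix of scores has rank at most $d+1$ after one fixed monotone transformation. An analytic decoder which escapes this rank bound creates spurious clusters on some smooth graphon.

### 1.3 Related works

Davison and Austern (2023, Theorems 10, 12 and 19) prove convergence for bilinear similarity measures. Davison (2022) and Davison et al. (2023) treat regularization and community detection, also with bilinear scores. Okuno et al. (2019) and Kim et al. (2019) compare similarity measures by the kernels they can approximate, which does not address the regularity of a misspecified fit.

The closest work on regularity is Murray and Pickarski (2024), on generalized multidimensional scaling. They relax embeddings to probability measures and derive the one-point optimality condition which we use in Proposition 2. They prove that costs which are convex in an inner product have deterministic, regular minimizers. They also exhibit discontinuous minimizers for a quartic distance cost. Liu et al. (2024) study discontinuities of t-SNE and UMAP through a leave-one-out loss with competing minima. These works give sufficient conditions and particular failures. We know of no earlier necessary and sufficient condition, or classification, over general similarity measures.

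Several of our ideas have classical antecedents.

- Log-concave links give concave regression log-likelihoods (Pratt, 1981).
- Our midpoint condition is an instance of the generalized convexity of Fan (1953).
- Deducing convexity from uniqueness of best approximations goes back to Bunt and Motzkin. See Bauschke et al. (2009) for Bregman divergences.
- In optimal transport, Loeper (2009) showed that continuity of optimal maps for all smooth data forces the curvature condition of Ma et al. (2005) on the cost. Our question is analogous, but here the resulting condition determines $B$ up to coordinates and link.

### 1.4 Notation and nomenclature

We call $B_a=B(a,\cdot)$ the *profile* of $a$, and write $\Delta(a,b)=\|B_a-B_b\|_\infty$ and $I_{d_1,d_2}=\mathrm{diag}(I_{d_1},-I_{d_2})$. Spaces of probability measures carry the weak topology.

Put $L=\|B\|_\infty$, $\bar\ell=L+\log2$ and $\kappa=\sigma'(L)/8$. On $[-L,L]$, each $\ell(\cdot,p)$ with $p\in[0,1]$ is $1$-Lipschitz, takes values in $[0,\bar\ell]$, and has second derivative at least $8\kappa$. In particular,

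$$
\ell(y,\sigma(y_0))-\ell(y_0,\sigma(y_0))\ge4\kappa(y-y_0)^2\qquad(|y|,|y_0|\le L). \tag{3}
$$

The function $\ell(\cdot,0)$ increases and $\ell(\cdot,1)$ decreases, with slopes bounded away from zero on $[-L,L]$. Also $\ell(y,0)-\ell(y,1)=y$.

For probability measures $\nu,\nu'$ on $S$, we write $\nu\preceq\nu'$ if

$$
\int\ell(B(\omega,c),x)\,\nu(d\omega)\le\int\ell(B(\omega,c),x)\,\nu'(d\omega)\qquad\text{for all }c\in S,\ x\in\{0,1\}.
$$

### 1.5 Outline of paper

Section 2 gives the assumptions and the population problem. Section 3 states the results and gives examples, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Framework of analysis

### 2.1 Assumptions on the similarity measure

**Assumption 1 (Similarity measure).** The space $S$ is compact and metrizable, $B$ is continuous and symmetric, and distinct points have distinct profiles.

The last requirement can always be arranged by identifying points with equal profiles. It makes $\Delta$ a metric which induces the topology of $S$. Assumption 1 is in force throughout, and neither $S$ nor $B$ depends on $n$.

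### 2.2 Assumptions on the network and the sampling scheme

Let $T$ be a compact metric space and $\pi$ a probability measure on $T$ of full support. We draw latent features $\lambda_i$ independently from $\pi$, and then draw edges independently with probabilities $W_n(\lambda_i,\lambda_j)=\rho_nW(\lambda_i,\lambda_j)$, where $\rho_n\le1$. The usual graphon model has $T=[0,1]$ with the uniform measure. A stochastic block model has $T$ finite.

**Assumption 2 (Sampling weights).** The functions $W$ and $1-W_n$ are uniformly bounded away from zero, and $n\rho_n\to\infty$. There are continuous symmetric functions $f_0,f_1:T^2\to(0,\infty)$ such that

$$
\max_{i\ne j}\Big|\frac{n^2\,\mathbb P((i,j)\in\mathcal S(\mathcal G_n)\mid\mathcal G_n)}{g_{ij}}-1\Big|=o_p(1),
\qquad
g_{ij}=a_{ij}\frac{f_1}{W_n}(\lambda_i,\lambda_j)+(1-a_{ij})\frac{f_0}{1-W_n}(\lambda_i,\lambda_j).
$$

This is a form of the strong local convergence condition of Davison and Austern. For uniform vertex sampling with $\rho_n=1$ and continuous $W$, it holds with $(f_1,f_0)$ proportional to $(W,1-W)$. In that case (1) is a multiple of the negative log-likelihood. By their Section 4, it also holds for their edge and random walk samplers when $W$ is Hölder, $\rho_n$ converges and $n\rho_n/\log n\to\infty$.

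### 2.3 The population risk

We cannot assume that a latent feature determines an embedding vector. We therefore call a probability measure $\mu$ on $T\times S$ with first marginal $\pi$ a *plan*. For any probability measure $\mu$ on $T\times S$, set

$$
\Phi^\mu_\lambda(\omega)=\int\sum_{x\in\{0,1\}}f_x(\lambda,\lambda')\,\ell(B(\omega,\omega'),x)\,\mu(d\lambda',d\omega'),
\qquad
\mathcal I[\mu]=\int\Phi^\mu_\lambda(\omega)\,\mu(d\lambda,d\omega).
$$

As $\mathcal I$ is continuous, the set $\mathcal M$ of minimizing plans is non-empty and compact.

**Proposition 2.**

a) *Under Assumption 2, let $\widehat\mu_n=n^{-1}\sum_i\delta_{(\lambda_i,\widehat\omega_i)}$ for any minimizers of (1). Then $\mathbb P(\widehat\mu_n\in\mathcal O)\to1$ for every open set of probability measures $\mathcal O\supseteq\mathcal M$.*

b) *If $\mu\in\mathcal M$ and $(\lambda,a)\in\operatorname{supp}\mu$, then $a$ minimizes $\Phi^\mu_\lambda$ over $S$.*

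**Definition 3.** A plan $\mu$ *has kernel* $K:T^2\to\mathbb R$ if $B(\omega,\omega')=K(\lambda,\lambda')$ for all $(\lambda,\omega),(\lambda',\omega')\in\operatorname{supp}\mu$. We call $B$ *faithful* if, for all $(T,\pi)$ and all continuous positive symmetric $f_0,f_1$, every $\mu\in\mathcal M$ has a continuous kernel.

The definition concerns scores only, so it is unaffected by symmetries of the embedding space. It does not require the minimizer to be unique.

## 3 Characterization of faithful similarity measures

### 3.1 Continuity or tearing

We say that $B$ has the *midpoint property* if for all $a,b\in S$ there is a point $m\in S$, called a midpoint, such that

$$
\ell(B(m,c),x)\le\tfrac12\ell(B(a,c),x)+\tfrac12\ell(B(b,c),x)\qquad\text{for all }c\in S,\ x\in\{0,1\}. \tag{M}
$$

The following result answers Q1.

**Theorem 4.** *The similarity measure $B$ is faithful if and only if it has the midpoint property. More precisely:*

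a) *Suppose that (M) holds. Every $\mu\in\mathcal M$ has a continuous kernel $K$, and with $f_{\min}=\min_x\min f_x$,*

$$
\|K(\lambda,\cdot)-K(\lambda',\cdot)\|_{L^2(\pi)}\le\frac1{4\kappa f_{\min}}\sum_{x\in\{0,1\}}\|f_x(\lambda,\cdot)-f_x(\lambda',\cdot)\|_{L^2(\pi)}. \tag{4}
$$

*If $\mathcal K$ is the set of these kernels, then under Assumption 2,*

$$
\inf_{K\in\mathcal K}\frac1{n^2}\sum_{i,j}\big|B(\widehat\omega_i,\widehat\omega_j)-K(\lambda_i,\lambda_j)\big|=o_p(1).
$$

b) *Suppose that (M) fails. There are a $C^\infty$ graphon $W:[0,1]^2\to(0,1)$, an interval $J$, and constants $y_-<y_+$ and $\gamma_0>0$ with the following properties under uniform vertex sampling with $\rho_n=1$. No $\mu\in\mathcal M$ has a continuous kernel. For every $\epsilon>0$, with probability tending to one, there are vertex sets $V_-,V_+,V_*$, each of size at least $\gamma_0n$, such that*

$$
B(\widehat\omega_i,\widehat\omega_j)<y_-\ \text{ on }V_-\times V_*,\qquad B(\widehat\omega_i,\widehat\omega_j)>y_+\ \text{ on }V_+\times V_*,
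$$

*and $V_-\cup V_+$ consists of all but at most $\epsilon n$ of the vertices with $\lambda_i\in J$.*

There is thus no intermediate behavior between the Lipschitz bound (4) and a jump. In part b), the embedding vectors of $V_-$ and $V_+$ are at $\Delta$-distance at least $y_+-y_-$, although their latent features fill an interval.

### 3.2 Rigidity in dimension at least three

**Assumption 3 (Analyticity).** The space $S$ has a dense open subset $X$ which is a connected real-analytic manifold of dimension $d$, and $B$ is real-analytic on $X\times X$.

Our main result answers Q2.

**Theorem 5.** *Suppose that Assumption 3 holds with $d\ge3$ and that $B$ is faithful. Then (2) holds on $S\times S$, where*

- *$d_1+d_2\le d+1$;*
- *$\phi$ is a homeomorphism of $S$ onto a subset of a $d$-dimensional affine subspace of $\mathbb R^{d_1+d_2}$;*
- *$F$ is a strictly increasing function on an interval, and $F$ and $1-F$ are log-concave.*

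*The set $\phi(S)$ is convex if, in addition,*

$$
\text{for all }a,b\in S\text{ there is }c\in X\text{ with }B(a,c)=B(b,c). \tag{5}
$$

*Conversely, in any dimension, a similarity measure of the form (2) is faithful whenever $\phi(S)$ is convex and $F$ and $1-F$ are log-concave.*

**Remark 6.** Condition (5) holds if some point of $X$ has a constant profile, as the zero vector does for an inner product. Under (5) the theorem is an equivalence. Even without (5), it implies that no closed manifold of dimension at least three, such as a sphere or a torus, carries a faithful analytic similarity measure. This is because a closed $d$-manifold does not embed in $\mathbb R^d$.

### 3.3 Importance of the embedding dimension

The restriction on $d$ cannot be removed.

**Proposition 7.** *Let $S$ be the closed unit disc, with coordinates $(u,z)$. For all sufficiently small $\epsilon>0$, the similarity measure*

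$$
B\big((u,z),(u',z')\big)=u+u'+zz'+\epsilon e^{zz'}
$$

*is faithful. However, $\tau(B)$ has infinite rank for every continuous strictly monotone function $\tau$.*

### 3.4 Failure of decoupling

A torn embedding might still be a function of the latent features. The next result shows that this too can fail, which answers Q3.

**Theorem 8.** *Suppose that $B$ is not faithful, and that $B(a,a)=B(a,b)=B(b,b)$ only when $a=b$. Then there are a stochastic block model, a sampling scheme satisfying Assumption 2, and $\gamma_0>0$ such that, with probability tending to one,*

$$
\min_{K:T^2\to\mathbb R}\ \frac1{n^2}\sum_{i,j}\big|B(\widehat\omega_i,\widehat\omega_j)-K(\lambda_i,\lambda_j)\big|\ge\gamma_0 .
$$

*The probability that the scheme selects a pair depends only on the two degrees and on whether the pair is an edge.*

Murray and Pickarski (2024) prove that minimizers are deterministic for distance costs which favor placing identical data points together. There is no conflict, since the loss between two vertices of one community need not be smallest when their embeddings coincide.

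### 3.5 Examples

*Faithful measures.* On a compact convex set, Euclidean and Krein inner products are faithful with the logistic or probit link. The same holds for the identity link if the probabilities stay in $(0,1)$. The shifted inner product $u+u'+\langle z,z'\rangle$ of Okuno et al. (2019) is a Krein inner product of the vectors $(z,u,1)$. It shows that rank $d+1$ occurs in Theorem 5.

*Distances and cosines.* Suppose that $B(\omega,\omega)$ equals a constant $B_0$. Applying (M) twice gives

$$
\ell(B_0,p)\le\tfrac12\ell(B_0,p)+\tfrac12\ell(B(a,b),p)\qquad\text{for all }p\in[0,1].
$$

Taking $p=\sigma(B(a,b))$ gives $B(a,b)=B_0$. Hence no non-constant function of a distance is faithful.

*Distances with degree parameters.* Let $B=u+u'-\|z-z'\|$ on the product of an interval and a ball. Taylor's theorem and (M) imply

$$
|B_m-\tfrac12(B_a+B_b)|\le C(B_a-B_b)^2.
$$

Take $a=(u,z_0)$ and $b=(u,z_1)$ with distinct interior points $z_0,z_1$. At $z'=(z_0+z_1)/2$ the two profiles agree, and their average has zero gradient in $z'$. So $B_m$ would have zero gradient in $z'$ there, which is impossible for a distance function. Both Theorem 4b) and Theorem 8 therefore apply.

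## 4 Discussion

Krein inner products were proposed as a remedy for the limited range of the Euclidean inner product. Our results show that, among analytic similarity measures in dimension at least three, one cannot go further without losing continuity. The remaining freedom lies in the signature, the domain and the link.

The negative results are worst-case statements. The graphon in Theorem 4b) and the sampler in Theorem 8 are built from $B$, and we give no uniform lower bound on the size of the spurious clusters. We treat global minimizers with $S$ and $B$ fixed, so trained decoder parameters and growing dimensions are not covered. For similarity measures which are not analytic, and for $d\le2$, Theorem 4 gives an exact criterion but we have no classification.

## Appendix A. Proof of Proposition 2

For a configuration $\boldsymbol\omega\in S^n$, put $\mu_{\boldsymbol\omega}=n^{-1}\sum_i\delta_{(\lambda_i,\omega_i)}$ and

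$$
\widehat{\mathcal R}_n(\boldsymbol\omega)=\frac1{n^2}\sum_{i\ne j}g_{ij}\,\ell(B(\omega_i,\omega_j),a_{ij}).
$$

Markov's inequality gives $n^{-2}\sum_{i\neq j} g_{ij}=O_p(1)$. Hence Assumption 2 implies $\sup|\mathcal R_n-\widehat{\mathcal R}_n|=o_p(1)$.

Condition on the $\lambda_i$. The mean of $\widehat{\mathcal R}_n(\boldsymbol\omega)$ is $\mathcal I[\mu_{\boldsymbol\omega}]+O(1/n)$. The summands with $i<j$ are independent, and their sizes and variances are $O(1/\rho_n)$. By Bernstein's inequality, a deviation of $\epsilon\in(0,1)$ has probability at most $2\exp(-c\epsilon^2n^2\rho_n)$.

Take a finite $\epsilon$-net of $(S,\Delta)$. There are $e^{O(n)}$ configurations in the net, so a union bound applies because $n\rho_n\to\infty$. Rounding to the net changes every score by at most $2\epsilon$. It follows that

$$
\sup_{\boldsymbol\omega\in S^n}\big|\mathcal R_n(\boldsymbol\omega)-\mathcal I[\mu_{\boldsymbol\omega}]\big|=o_p(1).
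$$

Fix $\mu\in\mathcal M$ and draw each $\omega_i$ from its conditional law under $\mu$ given $\lambda_i$. Then $\mu_{\boldsymbol\omega}\to\mu$ almost surely, so $\mathcal I[\widehat\mu_n]\le\mathcal I[\mu]+o_p(1)$. The first marginal of $\widehat\mu_n$ tends to $\pi$. Part a) follows because the complement of $\mathcal O$ is compact.

For b), suppose that $\Phi^\mu_\lambda(b)<\Phi^\mu_\lambda(a)$. This inequality persists for all points $(\lambda',a')$ in a neighborhood of $(\lambda,a)$, and the neighborhood has positive mass. Move a fraction $\epsilon$ of this mass by the map $(\lambda',a')\mapsto(\lambda',b)$. The result is a plan with risk $\mathcal I[\mu]-c\epsilon+O(\epsilon^2)$ for some $c>0$, a contradiction. ∎

## Appendix B. Proof of Theorem 4

### B.1 Midpoints give continuity

Let $m$ be a midpoint of $a$ and $b$. Fix $c$, and let $D_x\ge0$ be the right side of (M) minus the left side. With $p=\sigma(B(m,c))$, inequality (3) gives

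$$
D_0+D_1\ge(1-p)D_0+pD_1\ge2\kappa\big\{(B_a(c)-B_m(c))^2+(B_b(c)-B_m(c))^2\big\}\ge\kappa\,(B_a(c)-B_b(c))^2 .
$$

Let $\mu\in\mathcal M$ and $(\lambda,a),(\lambda',b)\in\operatorname{supp}\mu$. Write $\|\cdot\|$ for the norm of $L^2(\mu)$. By Proposition 2b),

$$
\Phi^\mu_\lambda(a)\le\Phi^\mu_\lambda(m)\le\tfrac12\Phi^\mu_\lambda(a)+\tfrac12\Phi^\mu_\lambda(b)-\kappa f_{\min}\|B_a-B_b\|^2 .
$$

Add the corresponding inequality for $(\lambda',b)$. The Lipschitz property of $\ell$ and Cauchy–Schwarz then give

$$
\begin{aligned}
4\kappa f_{\min}\|B_a-B_b\|^2&\le(\Phi^\mu_\lambda-\Phi^\mu_{\lambda'})(b)-(\Phi^\mu_\lambda-\Phi^\mu_{\lambda'})(a)\\
&\le\|B_a-B_b\|\sum_x\|f_x(\lambda,\cdot)-f_x(\lambda',\cdot)\| .
\end{aligned}
$$

When $\lambda=\lambda'$, this shows that $B_a=B_b$ on the support of $\mu$. The support projects onto $T$, so by symmetry $\mu$ has a kernel $K$. The graph of $K$ is compact, so $K$ is continuous. The last display is then (4).

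Finally, the function $\nu\mapsto\inf_{K\in\mathcal K}\iint|B-K|\,d\nu\,d\nu$ is upper semicontinuous and vanishes on $\mathcal M$. Proposition 2a) completes the proof of part a).

### B.2 Two lemmata

The first lemma finds a vertex with two equally good positions, given the positions of some reference vertices.

**Lemma 9.** *If (M) fails, there are $c_1,\dots,c_k\in S$, $w_j>0$ and $p_j\in(0,1)$ such that*

$$
\Psi(\omega)=\sum_{j=1}^kw_j\,\ell(B(\omega,c_j),p_j) \tag{6}
$$

*has two minimizers $a,b$ with $B(a,c_1)<B(b,c_1)$.*

*Proof.* Let $a_0,b_0$ have no midpoint. By compactness, there are $c_1,\dots,c_k$ and $\gamma>0$ such that for every $\omega$, some coordinate of

$$
z(\omega)=\Big(\ell(B(\omega,c_j),x)-\tfrac12\ell(B(a_0,c_j),x)-\tfrac12\ell(B(b_0,c_j),x)\Big)_{j,x}\in\mathbb R^{2k}
$$

is at least $\gamma$. The convex hull of $z(S)$ is compact and contains $0$.

Choose $r>0$ with $e^{r\gamma}>2k$, and let $z^*$ minimize $\sum_ie^{rz_i}$ over the hull. The minimum is at most $2k$, so $z^*\notin z(S)$. By first-order optimality, $z^*$ also minimizes the linear function $\sum_ie^{rz_i^*}z_i$ over the hull. Hence $z^*$ is a convex combination of at least two distinct points of $z(S)$, each of which minimizes this linear function.

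All coefficients of the linear function are positive, so its composition with $z$ has the form (6) up to a constant. The two minimizers have different scores against some $c_j$, which we relabel as $c_1$. ∎

The second lemma allows us to hold the reference vertices in place. A *symmetry* is a bijection $g:S\to S$ with $B(ga,gb)=B(a,b)$ for all $a,b$.

**Lemma 10.** *Given $c_1,\dots,c_k\in S$ and $\epsilon>0$, there are further points $c_{k+1},\dots,c_N$ and $\delta>0$ with the following property. If probability measures $\nu_1,\dots,\nu_N$ on $S$ satisfy*

$$
\iint\big(B-B(c_i,c_j)\big)^2\,d\nu_i\,d\nu_j\le\delta\qquad\text{for all }i,j\le N,
$$

*then there is a symmetry $g$ with $\int\Delta(\omega,gc_j)\,\nu_j(d\omega)<\epsilon$ for all $j\le k$.*

*Proof.* Extend $c_1,\dots,c_k$ to a dense sequence. Suppose the claim fails for every $N$ with $\delta=1/N$. Along a diagonal subsequence, the offending measures converge to measures $\nu_1,\nu_2,\dots$. These satisfy $B=B(c_i,c_j)$ on $\operatorname{supp}\nu_i\times\operatorname{supp}\nu_j$.

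Pick $e_j\in\operatorname{supp}\nu_j$. For each $a\in S$, choose indices $j_r$ such that $c_{j_r}\to a$ and $e_{j_r}$ converges, and call the limit $ga$. By continuity $B(ga,gb)=B(a,b)$, and so $\Delta(ga,gb)\ge\Delta(a,b)$. A map of a compact metric space into itself which decreases no distance is a surjective isometry (Burago et al., 2001, Section 1.6). Thus $g$ is a symmetry.

For $e\in\operatorname{supp}\nu_j$ and any $a\in S$, we have $B(e,ga)=B(c_j,a)=B(gc_j,ga)$. Since $g$ is onto, $e=gc_j$. So $\nu_j=\delta_{gc_j}$, and the conclusion holds far along the subsequence. This is a contradiction. ∎

### B.3 Construction of the torn graphon

*Step 1: A path of objectives whose minimizers jump.* Take $\Psi,a,b$ from Lemma 9. Put $Y=B(\cdot,c_1)$, $y_a=Y(a)$ and $y_b=Y(b)$. Fix $0<\alpha<w_1\min\{p_1,1-p_1\}$. For $s\in[0,1]$, the function $\Psi-\alpha\,\ell(Y,s)$ is a fixed positive multiple of

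$$
\Psi_s(\omega)=\sum_{j=1}^kv_j\,\ell(B(\omega,c_j),p_j(s)).
$$

Here $(v_j)$ is a positive probability vector which does not depend on $s$. We have $p_j(s)=p_j$ for $j>1$, and $p_1(s)=(w_1p_1-\alpha s)/(w_1-\alpha)\in(0,1)$.

Since $a$ and $b$ minimize $\Psi$, any minimizer $\omega$ of $\Psi_s$ satisfies

$$
\ell(Y(\omega),s)\ge\max\{\ell(y_a,s),\ell(y_b,s)\}.
$$

Strict convexity gives $Y(\omega)\notin(y_a,y_b)$. Monotonicity gives $Y(\omega)\ge y_b$ if $s=0$, and $Y(\omega)\le y_a$ if $s=1$.

Let $\gamma=(y_b-y_a)/5$. By compactness of $[0,1]\times S$, there is $\epsilon_0\in(0,\gamma/2)$ such that $\Psi_s(\omega)\le\min\Psi_s+4\epsilon_0$ implies

$$
Y(\omega)\notin[y_a+\gamma,\,y_b-\gamma],\qquad Y(\omega)>y_b-\gamma\ \text{ if }s=0,\qquad Y(\omega)<y_a+\gamma\ \text{ if }s=1. \tag{7}
$$

*Step 2: The graphon.* Apply Lemma 10 with $\epsilon_0$ to obtain $c_1,\dots,c_N$ and $\delta$. Set $v_j=0$ for $j>k$. Choose a strictly positive probability vector $(v'_j)_{j\le N}$ with $\bar\ell\sum_j|v'_j-v_j|<\epsilon_0/2$.

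For small $\zeta>0$, take disjoint closed intervals $A_1,\dots,A_N,J$ in $[0,1]$ with $|A_j|=(1-\zeta)v'_j$ and $|J|=\zeta/2$. Let $s:[0,1]\to[0,1]$ be smooth, equal to $0$ on the first third of $J$ and to $1$ on its last third. A partition of unity gives a smooth symmetric function $W$, with values in $(0,1)$, such that

$$
W=\sigma(B(c_i,c_j))\ \text{ on }A_i\times A_j,\qquad W(\lambda,\lambda')=p_j(s(\lambda))\ \text{ on }J\times A_j\quad(j\le k).
$$

After dividing by a constant, the integrand of $\mathcal I$ is $\ell(B(\omega,\omega'),W(\lambda,\lambda'))$.

*Step 3: Every minimizing plan is torn.* Let $\mu\in\mathcal M$, and let $\nu_j$ be the law of $\omega$ under $\mu$ given $\lambda\in A_j$. Compare $\mu$ with a plan which sends each $A_j$ to $c_j$. By (3),

$$
4\kappa\sum_{i,j}|A_i||A_j|\iint\big(B-B(c_i,c_j)\big)^2\,d\nu_i\,d\nu_j\le2\zeta\bar\ell .
$$

Fix $\zeta$ so small that this implies the hypothesis of Lemma 10, and that $2\zeta\bar\ell<\epsilon_0/2$. Let $g$ be the resulting symmetry. For $\lambda\in J$ and all $\omega\in S$,

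$$
\big|\Phi^\mu_\lambda(\omega)-\Psi_{s(\lambda)}(g^{-1}\omega)\big|\le\epsilon_0+\bar\ell\sum_j|v'_j-v_j|+2\zeta\bar\ell\le2\epsilon_0 .
$$

By Proposition 2b), the conclusions (7) hold for $g^{-1}\omega$ whenever $(\lambda,\omega)\in\operatorname{supp}\mu$ and $\lambda\in J$. Define the open sets

$$
S_-=\{B(\cdot,gc_1)<y_a+\gamma\},\qquad S_+=\{B(\cdot,gc_1)>y_b-\gamma\},\qquad S_*=\{\Delta(\cdot,gc_1)<\gamma\}.
$$

The part of $\operatorname{supp}\mu$ above $J$ lies in $J\times(S_-\cup S_+)$, and $\mu(J\times S_\pm)\ge|J|/3$. Markov's inequality gives $\mu([0,1]\times S_*)\ge|A_1|/2$.

Put $y_-=y_a+2\gamma$ and $y_+=y_b-2\gamma$. Then $B<y_-$ on $S_-\times S_*$ and $B>y_+$ on $S_+\times S_*$. Choose $(\lambda_*,c_*)\in\operatorname{supp}\mu$ with $c_*\in S_*$. If $\mu$ had a continuous kernel $K$, then $K(\cdot,\lambda_*)$ would violate the intermediate value theorem on $J$.

*Step 4: Finite graphs.* Consider the measures $\nu$ which satisfy, for some symmetry $g$,

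$$
\nu(\operatorname{int}J\times S_\pm)>\frac{|J|}4,\qquad\nu([0,1]\times S_*)>\frac{|A_1|}4,\qquad\nu\big(J\times(S_-\cup S_+)^c\big)<\epsilon .
$$

They form an open set containing $\mathcal M$. Proposition 2a) now gives part b), with $\gamma_0=\min\{|J|,|A_1|\}/4$. ∎

## Appendix C. Proof of Theorem 5

For the converse statement, the point $m=\phi^{-1}(\tfrac12\phi(a)+\tfrac12\phi(b))$ satisfies (M) by log-concavity, so Theorem 4 applies.

For the rest of this appendix we assume (M) and Assumption 3. Iterating (M) and using compactness shows that every probability measure $\nu$ on $S$ admits a point $m$ with $\delta_m\preceq\nu$.

The proof has four parts. We first differentiate (M). We then show that the resulting inequality forces a non-degeneracy of the mixed derivatives. Next we construct flat coordinates near a non-degenerate pair, and this is where $d\ge3$ is needed. Finally we continue these coordinates analytically.

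### C.1 The infinitesimal midpoint property

We work in analytic charts near $(\omega,c)\in X\times X$. Write $\xi,H$ for the gradient and Hessian of $B$ in $\omega$, and $\bar\xi,\bar H$ for those in $c$. The letter $v$ denotes a direction of differentiation in $\omega$, and $w$ a direction in $c$.

Call $\omega\in X$ *ordinary* if the vectors $\xi(\omega,c)$, $c\in X$, span $\mathbb R^d$. By analyticity, they then span as $c$ ranges over any non-empty open subset of $X$.

Ordinary points form an open set, and this set is dense. To see this, suppose that the dimension of the span has maximum $r<d$ on some open set, attained at $\omega_0$ by $c_1,\dots,c_r$. Near $\omega_0$, every function $B(\cdot,c)$ is then constant on the fibres of $(B(\cdot,c_i))_{i\le r}$. These fibres have positive dimension, which contradicts Assumption 1.

**Lemma 11.** *Let $\omega$ be ordinary.*

i) *For each $v\in\mathbb R^d$ there is $\Gamma(v)\in\mathbb R^d$ such that, for all $c\in X$,*

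$$
(\sigma(B)-1)(\xi\cdot v)^2\le H(v,v)-\xi\cdot\Gamma(v)\le\sigma(B)(\xi\cdot v)^2 . \tag{8}
$$

ii) *If $c\in X$ and $\xi(\omega,c)=0$, then $B_c$ is constant on $S$.*

*Proof.* Let $m_\epsilon$ be a midpoint of $\omega\pm\epsilon v$. The two losses are monotone in opposite directions, so $B_{m_\epsilon}$ lies pointwise between the profiles of $\omega\pm\epsilon v$. Hence $m_\epsilon\to\omega$. For $c\in X$, with $\sigma=\sigma(B(\omega,c))$, inequality (M) reads

$$
\ell(B(m_\epsilon,c),x)\le\ell(B(\omega,c),x)+\frac{\epsilon^2}2\Big\{(\sigma-x)H(v,v)+\sigma(1-\sigma)(\xi\cdot v)^2\Big\}+o(\epsilon^2).
$$

Using both values of $x$ gives $B(m_\epsilon,c)=B(\omega,c)+O(\epsilon^2)$. Since $\omega$ is ordinary, some $d$ of the functions $B(\cdot,c)$ form a chart at $\omega$. Thus $m_\epsilon=\omega+\frac12\epsilon^2\Gamma(v)+o(\epsilon^2)$ along a subsequence, for some vector $\Gamma(v)$. Substituting gives

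$$
(\sigma-x)\big\{H(v,v)-\xi\cdot\Gamma(v)\big\}+\sigma(1-\sigma)(\xi\cdot v)^2\ge0\qquad(x=0,1),
$$

which is (8).

For ii), fix $a\in S$ and choose $m_\epsilon$ with $\delta_{m_\epsilon}\preceq(1-\epsilon)\delta_\omega+\epsilon\delta_a$. Then $\Delta(m_\epsilon,\omega)=O(\epsilon)$, so $m_\epsilon=\omega+O(\epsilon)$ in the chart. As $\xi(\omega,c)=0$, we get $B(m_\epsilon,c)=B(\omega,c)+O(\epsilon^2)$. Comparing terms of order $\epsilon$ in the inequalities defining $m_\epsilon$ gives $\ell(B(a,c),x)\ge\ell(B(\omega,c),x)$ for both $x$. Therefore $B(a,c)=B(\omega,c)$. ∎

Two constant profiles must be equal, by the symmetry of $B$. So at most one point has a constant profile. Let $X'$ be $X$ with this point removed, if it is present. The set $X'$ is connected. Let $X_1$ be the set of ordinary points of $X'$. Then

$$
\xi\ne0\ \text{ on }X_1\times X',\qquad\bar\xi\ne0\ \text{ on }X'\times X_1. \tag{9}
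$$

We will twice use the following fact. Let $\xi\ne0$, and suppose that a quadratic form is $O((\xi\cdot v)^2)$ on a neighborhood of $\xi^\perp\setminus\{0\}$. Then its gradient vanishes on $\xi^\perp$, so the form is a multiple of $\xi\otimes\xi$.

### C.2 Non-degeneracy is automatic

Call $(\omega,c)\in X_1\times X_1$ *regular* if $(v,w)\mapsto\partial_v\partial_wB$ is a non-degenerate pairing between $\xi^\perp$ and $\bar\xi^\perp$. This condition is open, independent of the charts, and symmetric in $\omega$ and $c$.

**Lemma 12.** *Regular pairs are dense in $X\times X$.*

*Proof.* Consider the linear maps $Aw=(\partial_w\xi)\wedge\xi$ and $\bar Av=(\partial_v\bar\xi)\wedge\bar\xi$. Every non-empty open set contains a product $U\times V\subseteq X_1\times X_1$ of coordinate balls on which both maps have constant rank. We find a regular pair in $U\times V$.

The space $\ker A$ is the kernel of the differential of the map $c\mapsto[\xi(\omega,c)]\in\mathbb{RP}^{d-1}$, so it is non-zero. By the constant rank theorem, each $w\in\ker A$ is the initial velocity of a curve $c(s)$ through $c$ with

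$$
\xi(\omega,c(s))=r(s)\,\xi(\omega,c). \tag{10}
$$

Apply (8) at $c(s)$ and at $c$, and eliminate $\Gamma(v)$. This shows that the form $H(\omega,c(s))-r(s)H(\omega,c)$ is $O((\xi\cdot v)^2)$, and so it is a multiple of $\xi\otimes\xi$. Differentiating at $s=0$ gives

$$
\partial_w\xi=r'(0)\xi,\qquad\partial_wH-r'(0)H\in\mathbb R\,\xi\otimes\xi .
$$

Therefore, for every $v$,

$$
(\partial_vA)w=\big((\partial_wH)v\big)\wedge\xi+(\partial_w\xi)\wedge Hv=r'(0)\big(Hv\wedge\xi+\xi\wedge Hv\big)=0 .
$$

It follows that if $w(\omega)$ is a smooth local section of $\ker A$, then $\partial_vw$ also lies in $\ker A$. So $\ker A$ does not depend on $\omega\in U$. In the same way, $\ker\bar A$ does not depend on $c\in V$.

Fix $c\in V$ and a non-zero $w\in\ker A$. As $c$ is ordinary, there is $\omega\in U$ with $\partial_wB(\omega,c)\ne0$. We claim that $(\omega,c)$ is regular.

Suppose that $v\in\xi^\perp$ pairs to zero with all of $\bar\xi^\perp$. Then $v\in\ker\bar A$ at $(\omega,c)$, and hence on all of $\{\omega\}\times V$. So the gradient of $\partial_vB(\omega,\cdot)$ is parallel to the non-vanishing gradient of $B(\omega,\cdot)$ throughout $V$. Near $c$ we can therefore write $\partial_vB(\omega,\cdot)=\chi(B(\omega,\cdot))$ for some function $\chi$.

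Along the curve (10) we have $\partial_vB=r(s)\,\xi\cdot v=0$. Meanwhile $B(\omega,c(s))$ covers a neighborhood of $B(\omega,c)$, because $\partial_wB\ne0$. Thus $\chi$ vanishes near $B(\omega,c)$, and $\partial_vB(\omega,\cdot)$ vanishes near $c$. Since $\omega$ is ordinary, $v=0$. ∎

### C.3 Construction of flat coordinates

**Lemma 13.** *Let $d\ge3$. Every regular pair has a connected neighborhood $U\times V\subseteq X_1\times X_1$, with analytic coordinates $\eta$ on $U$ and $\bar\eta$ on $V$, such that*

$$
\tau(B(\omega,c))=(1,\eta(\omega))^\top Q\,(1,\bar\eta(c)) \tag{11}
$$

*for a constant matrix $Q$ and an analytic function $\tau$ with $\tau'>0$.*

*Proof.* Let $(\omega_0,c_0)$ be regular. We shrink $U$ and $V$ as needed, and assume that all pairs in $U\times V$ are regular.

*Step 1: $\Gamma$ is quadratic.* Let $\Sigma$ be the level set of $B(\omega_0,\cdot)$ through $c_0$. By regularity, the map $(r,c)\mapsto r\,\xi(\omega_0,c)$ on $\mathbb R\times\Sigma$ has an invertible differential at $(1,c_0)$. By the inverse function theorem, there is an open ball $D$ centered at $\xi(\omega_0,c_0)$, with $0\notin D$, such that

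$$
\mathcal H\big(\omega,\,r\,\xi(\omega,c)\big)=r\,H(\omega,c)\qquad(c\in\Sigma\text{ near }c_0,\ r\text{ near }1)
$$

defines an analytic function $\mathcal H$ on $U\times D$.

Fix $\omega\in U$. By (8), we have $\mathcal H(\omega,z)(v,v)-z\cdot\Gamma(v)=O((z\cdot v)^2)$ for $z\in D$. Differentiating in $z$ gives

$$
\Gamma(v)=\nabla_z\mathcal H(\omega,z)(v,v)\qquad\text{whenever }z\in D\text{ and }z\cdot v=0. \tag{12}
$$

Let $\mathcal C$ be the set of non-zero vectors orthogonal to some $z\in D$. It is an open cone over an equatorial band of the sphere, and it is connected because $d\ge3$. Locally on $\mathcal C$, we can choose $z$ in (12) to depend smoothly on $v$. So $\Gamma$ is smooth on $\mathcal C$, and it is a homogeneous quadratic on each set $z^\perp\setminus\{0\}$.

Hence at any $v\in\mathcal C$, the third derivative of $\Gamma$ in a direction $u$ vanishes whenever $u$ is orthogonal to some $z\in D\cap v^\perp$. These directions contain an open set. Indeed, fix $z_0\in D\cap v^\perp$. As $d\ge3$, there is $u_0\ne0$ orthogonal to both $v$ and $z_0$. For every $u$ near $u_0$, the function $z\mapsto u\cdot z$ changes sign on the convex set $D\cap v^\perp$.

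A cubic form which vanishes on an open set is zero, so all third derivatives of $\Gamma$ vanish on $\mathcal C$. Thus $\Gamma(v)=\Gamma_\omega(v,v)$ on $\mathcal C$ for a symmetric bilinear map $\Gamma_\omega$. By (12), $\Gamma_\omega$ is analytic in $\omega$.

We may assume that $\xi(U\times V)\subseteq D$. Then (8) bounds the form $H-\xi\cdot\Gamma_\omega$ on $\mathcal C$, which is a neighborhood of $\xi^\perp\setminus\{0\}$. So for some analytic function $\theta$,

$$
H-\xi\cdot\Gamma_\omega=\theta\,\xi\otimes\xi\qquad\text{on }U\times V. \tag{13}
$$

*Step 2: The connection is flat.* Let $\nabla$ be the torsion-free connection on $U$ with Christoffel symbols $\Gamma_\omega$. For each fixed $c$, equation (13) says that the closed one-form $\xi$ satisfies $\nabla_u\xi=\theta\,\xi(u)\,\xi$. The curvature of $\nabla$, acting on covectors, therefore satisfies

$$
R(u,v)\,\xi=(d_\omega\theta\wedge\xi)(u,v)\,\xi .
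$$

Fix $\omega$. As $c$ varies, the directions of $\xi(\omega,c)$ fill an open set, and each is an eigenvector of $R(u,v)$. So $R(u,v)=\varrho(u,v)\,\mathrm{Id}$ for a two-form $\varrho$, and $\varrho=d_\omega\theta\wedge\xi$ for every $c$. Then $\varrho\wedge\xi=0$ for a spanning set of covectors $\xi$. As $d\ge3$, this forces $\varrho=0$.

A flat torsion-free analytic connection has local analytic coordinates in which its Christoffel symbols vanish. Let $\eta$ be such coordinates. The same argument in the second variable gives coordinates $\bar\eta$ and a function $\bar\theta$. In these coordinates,

$$
H=\theta\,\xi\otimes\xi,\qquad\bar H=\bar\theta\,\bar\xi\otimes\bar\xi,\qquad d_\omega\theta=\alpha\,\xi,\qquad d_c\bar\theta=\bar\alpha\,\bar\xi
$$

for some analytic functions $\alpha$ and $\bar\alpha$.

*Step 3: Both variables have the same link.* We write subscripts for derivatives along constant vectors. At a given point of $U\times V$, regularity provides $v\perp\xi$ and $w\perp\bar\xi$ with $B_{vw}\ne0$.

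Differentiate the identity $B_{vv}=\theta B_v^2$ twice along $w$, and the identity $B_{ww}=\bar\theta B_w^2$ twice along $v$. At the given point $B_v=B_w=0$, so

$$
2\theta B_{vw}^2=B_{vvww}=2\bar\theta B_{vw}^2 .
$$

Hence $\theta=\bar\theta$ on $U\times V$. Next differentiate $\theta_v=\alpha B_v$ along $w$ and $\theta_w=\bar\alpha B_w$ along $v$. At the given point this yields $\alpha B_{vw}=\bar\alpha B_{vw}$, so $\alpha=\bar\alpha$.

Therefore $d\theta=\alpha\,dB$ on $U\times V$, and locally $\theta=\Theta(B)$ for an analytic function $\Theta$. Let $\tau$ solve $\tau''=-\Theta\tau'$ with $\tau'>0$. Then $\tau(B)$ has zero Hessian in each variable separately, which gives (11). ∎

### C.4 From local to global coordinates

**Lemma 14.** *Let $Z$ be a connected analytic manifold, and let $G,u:Z\to\mathbb R$ be analytic. Suppose that $dG$ never vanishes and that $du\wedge dG=0$ on a non-empty open set. Then $u=\chi(G)$ for an analytic function $\chi$ on the interval $G(Z)$.*

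*Proof.* By analyticity, $du\wedge dG=0$ everywhere. So near each point, $u$ is an analytic function of $G$, defined on an open interval. Join any two such neighborhoods by a finite chain of overlapping ones. Suppose that the first $j$ functions in the chain have a common analytic extension to the union of their intervals. The next function agrees with this extension on an open subset of their common domain. That domain is an interval, so they agree on all of it. By induction, all the local functions are compatible. ∎

We now finish the proof of Theorem 5. By Lemmas 12 and 13, we may fix one product $U\times V$ on which (11) holds.

*Step 1: The coordinates extend.* Use the coordinates $\eta$ on $U$. The forms $H$ and $\xi\otimes\xi$ are linearly dependent on $U\times V$. By analyticity they are linearly dependent on the connected set $U\times X'$. By (9), $H=\theta\,\xi\otimes\xi$ there, with $\theta$ analytic.

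Lemma 14 gives $\theta=\Theta(B)$ on $U\times X'$. Extend $\tau$ by the equation $\tau''=-\Theta\tau'$. Then

$$
\tau(B(\omega,c))=(1,\eta(\omega))^\top\psi(c)\qquad\text{on }U\times X'
$$

for an analytic map $\psi:X'\to\mathbb R^{d+1}$.

On $V$ we have $\psi=Q(1,\bar\eta)$. The affine map $y\mapsto Q(1,y)$ is injective, because the points of $V$ are ordinary. So $\bar\eta$ is an affine function of $\psi$, and it extends analytically to $X'$. By symmetry, so does $\eta$.

*Step 2: The link extends.* The set $Z=(X_1\times X')\cup(X'\times X_1)$ is open, connected and dense in $S\times S$. By (9), $dB$ does not vanish on $Z$. Apply Lemma 14 to the right side of (11). This shows that (11) holds on all of $Z$, for a non-constant analytic function $\tau$ on the interval $B(Z)$.

*Step 3: The link is log-concave.* Put $\Theta=-\tau''/\tau'$ wherever $\tau'\ne0$. The regular pairs at which $\tau'(B)\ne0$ and $\eta$ is a local chart are dense in $Z$. Near such a pair, (11) gives $H=\Theta(B)\,\xi\otimes\xi$ in the chart $\eta$.

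Apply (12) at this pair and in this chart. Here $\mathcal H(\omega,z)(v,v)$ is an analytic multiple of $(z\cdot v)^2$, so $\Gamma=0$ on $\mathcal C$. Taking $v\in\mathcal C$ with $\xi\cdot v\ne0$ in (8) gives

$$
\sigma(t)-1\le\Theta(t)\le\sigma(t) \tag{14}
$$

for a dense set of $t\in B(Z)$.

By continuity, $|\tau''|\le|\tau'|$ on the bounded interval $B(Z)$. By Grönwall's inequality, $\tau'$ is bounded above and away from zero. So (14) holds throughout $B(Z)$, and $\tau$ extends to a $C^1$ function with positive derivative on the closure $B(S\times S)$.

Let $h=\tau^{-1}$ and $F=\sigma\circ h$. Then $h''=\Theta(h)\,h'^2$, and (14) gives

$$
\big(\ell(h,x)\big)''=h'^2\big\{\sigma(h)(1-\sigma(h))+(\sigma(h)-x)\,\Theta(h)\big\}\ge0\qquad(x=0,1).
$$

As $\ell(h,1)=-\log F$ and $\ell(h,0)=-\log(1-F)$, both $F$ and $1-F$ are log-concave.

*Step 4: The Krein inner product.* The kernel $\beta=\tau(B)$ is continuous and symmetric on $S\times S$. By (11) and the density of $X'$, the profiles $\beta_\omega$ with $\omega\in X_1$ lie in an affine subspace of $C(S)$ of dimension at most $d$. This subspace is closed, so it contains $\beta_\omega$ for every $\omega\in S$.

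Let $E$ be the linear span of the profiles, so that $\dim E\le d+1$. The rule $[u,\beta_b]=u(b)$ defines a symmetric, non-degenerate bilinear form on $E$ with $[\beta_a,\beta_b]=\beta(a,b)$. Choose a basis of $E$ in which this form has matrix $I_{d_1,d_2}$, and let $\phi(\omega)$ be the coordinate vector of $\beta_\omega$. Then (2) holds.

The map $\phi$ is continuous, and it is injective by Assumption 1. So it is a homeomorphism onto its image. By invariance of domain, the affine span of $\phi(S)$ has dimension exactly $d$, and $\phi(X)$ is open in it.

*Step 5: Convexity.* Assume (5). Given $a,b\in S$, let $m$ be a midpoint and choose $c\in X$ with $B(a,c)=B(b,c)$. By (M), $B(m,c)$ has the same value. Put $\ell_0=\ell(h(\cdot),0)$. The function

$$
u\longmapsto\tfrac12\ell_0([\phi(a),u])+\tfrac12\ell_0([\phi(b),u])-\ell_0([\phi(m),u])
$$

is non-negative on $\phi(S)$ and vanishes at the relatively interior point $\phi(c)$. So its derivative along the affine span vanishes there.

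Put $e=\frac12\phi(a)+\frac12\phi(b)-\phi(m)$. Since $\ell_0'>0$, the function $[e,\cdot]$ is constant on the affine span, and it is zero at $\phi(c)$. By non-degeneracy, $e=0$. Thus the compact set $\phi(S)$ contains the midpoint of any two of its points, so it is convex. ∎

## Appendix D. Proof of Proposition 7

Write $G(t)=t+\epsilon e^t$. A profile determines $u$ through its value at the origin, and $z$ through its derivative in $z'$ there. So Assumption 1 holds. For small $\epsilon$ we have $L\le4$, and the implied constants below are absolute.

*The midpoint property.* Let $a=(u_0,z_0)$, $b=(u_1,z_1)$ and $r=|z_1-z_0|$. We use a bar for an average over the two indices. Against a point with second coordinate $t\in[-1,1]$, the profiles of $b$ and $a$ differ by

$$
D(t)=u_1-u_0+G(z_1t)-G(z_0t).
$$

We have $D'(t)=J_t(z_1)-J_t(z_0)$, where $J_t(z)=z+\epsilon ze^{zt}$. For small $\epsilon$, $J_t'\ge1/2$ and $J_t''=O(\epsilon)$. So $D$ is monotone with $|D'|\ge r/2$. If $t_*$ minimizes $|D|$ on $[-1,1]$, then $|D(t)|\ge r|t-t_*|/2$.

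Choose $z$ between $z_0$ and $z_1$ with $J_{t_*}(z)=\overline{J_{t_*}(z_i)}$. Then choose $u$ so that

$$
e(t)=u+G(zt)-\overline{u_i+G(z_it)}
$$

vanishes at $t_*$. By Taylor's theorem, $z=\bar z+O(\epsilon r^2)$ and $u=\bar u+O(\epsilon r^2)$. The point $(\bar u,\bar z)$ has norm at most $1-r^2/8$, so $m=(u,z)$ lies in $S$ for small $\epsilon$.

By construction $e(t_*)=e'(t_*)=0$, and

$$
e''(t)=\epsilon\big(z^2e^{zt}-\overline{z_i^2e^{z_it}}\big)=O(\epsilon r^2).
$$

Hence $|e|=O(\epsilon D^2)$, and so $|B_m-\frac12(B_a+B_b)|\le\kappa D^2$ for small $\epsilon$. Strong convexity shows that the right side of (M) exceeds $\ell(\frac12(B_a+B_b),x)$ by at least $\kappa D^2$. Since $\ell$ is $1$-Lipschitz, (M) follows.

*Infinite rank.* Suppose that $\tau(B)$ has finite rank. For small $(u,z)$, the functions $(u',z')\mapsto\tau(u+u'+G(zz'))$ on a small square then lie in one finite-dimensional space. Averaging over $u$ against a mollifier keeps them in this space, so we may take $\tau$ to be smooth and strictly monotone near $G(0)$. Differentiating in $u$ shows that we also stay in the complexified space on replacing $\tau$ by $P(\partial)\tau$, for any complex polynomial $P$.

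Taking $u=z=0$ shows that the derivatives of $\tau$ are linearly dependent near $G(0)$. So $\tau$ is a non-constant exponential polynomial there. For a suitable $P$, the function $P(\partial)\tau$ is either non-constant and affine, or equal to $e^{\alpha t}$ with $\alpha\ne0$. Setting $u=u'=0$, we find that $G(zz')$ or $e^{\alpha G(zz')}$ has finite rank near the origin.

A kernel $\sum_jb_j(zz')^j$ has finite rank only if finitely many $b_j$ are non-zero, as one sees by differentiating in $z$ at $0$. Neither $G$ nor $e^{\alpha G}$ is a polynomial, so this is a contradiction. ∎

## Appendix E. Proof of Theorem 8

*Step 1: A mixture which cannot be improved.* By Theorem 4, (M) fails. Take $\Psi$ from Lemma 9, let $\mathcal N$ be its set of minimizers, and put $Y=B(\cdot,c_1)$. Let $\mathcal N_-$ and $\mathcal N_+$ be the disjoint compact subsets of $\mathcal N$ on which $Y$ is smallest and largest.

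Fix a dense sequence $(e_i)$ in $S$. Minimize $B(\cdot,e_1)$ over $\mathcal N_-$, then minimize $B(\cdot,e_2)$ over the resulting set, and so on. These nested compact sets meet in a single point $a$. Define $b\in\mathcal N_+$ in the same way, and let $\nu_*=\frac12(\delta_a+\delta_b)$.

We claim that $\nu\preceq\nu_*$ implies $\nu=\nu_*$. Such a measure has $\int\Psi\,d\nu\le\min\Psi$. So it is carried by $\mathcal N$, and both of the inequalities at $c_1$ are equalities. Thus $Y$ and $\ell(Y,0)$ have the same means under $\nu$ as under $\nu_*$. Strict convexity gives $\nu(\mathcal N_-)=\nu(\mathcal N_+)=1/2$. The inequalities at $e_1,e_2,\dots$ with $x=0$ then confine $\nu$, one step at a time, to the nested sets above. This proves the claim.

*Step 2: An objective which prefers the mixture.* Put $p=\sigma(B(a,b))$. Since $a\ne b$, the hypothesis and (3) give

$$
q:=\iint\ell(B,p)\,d\nu_*\,d\nu_*<\int\ell(B(\omega,\omega),p)\,\nu_*(d\omega).
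$$

So no probability measure $\nu$ satisfies both $\nu\preceq\nu_*$ and $\int\ell(B(\omega,\omega),p)\,d\nu\le q$.

By compactness, finitely many of these linear inequalities are already inconsistent. By the separating hyperplane theorem, some non-negative combination of them is violated, with a uniform margin, by every point mass. We may include both labels at each reference point, and perturb the coefficients so that all are positive. This gives a new function $\Psi$ of the form (6), with $\sum_jw_j=1$, and constants $t,\gamma>0$ such that

$$
\Psi(\omega)+t\,\ell(B(\omega,\omega),p)\ge\int\Psi\,d\nu_*+tq+\gamma\qquad\text{for all }\omega\in S. \tag{15}
$$

*Step 3: The sampling weights.* Apply Lemma 10 to the reference points of this $\Psi$, with $\epsilon=\gamma/2$. Let $T=\{0,\dots,N\}$ with $\pi$ uniform. For a large constant $\Lambda$, define symmetric weights $f_1=ur$ and $f_0=u(1-r)$ by

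$$
(u,r)(i,j)=\begin{cases}
\big(\Lambda,\ \sigma(B(c_i,c_j))\big)&i,j\ge1,\\
(w_j/2,\ p_j)&i=0,\ 1\le j\le k,\\
(1/\Lambda,\ 1/2)&i=0,\ j>k,\\
(t,\ p)&i=j=0.
\end{cases}
$$

Suppose that some $\mu\in\mathcal M$ has a kernel. Choose $(j,\omega_j)\in\operatorname{supp}\mu$ for each $j\in T$. The plan which sends $j$ to $\omega_j$ has the same risk as $\mu$. Compare it with the plan which uses $\nu_*$ on community $0$ and sends each $j\ge1$ to $c_j$. By (3),

$$
\begin{aligned}
4\kappa\Lambda\sum_{i,j\ge1}\big(B(\omega_i,\omega_j)-B(c_i,c_j)\big)^2&+\sum_{j=1}^kw_j\,\ell(B(\omega_0,\omega_j),p_j)+t\,\ell(B(\omega_0,\omega_0),p)\\
&\le\int\Psi\,d\nu_*+tq+\frac{2N\bar\ell}{\Lambda}.
\end{aligned}
$$

For large $\Lambda$, Lemma 10 therefore applies to the measures $\delta_{\omega_j}$ and gives a symmetry $g$. By (15) at $g^{-1}\omega_0$, the left side is at least $\int\Psi\,d\nu_*+tq+\gamma/2$. This is impossible once $\Lambda$ is large.

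So no minimizing plan has a kernel. The continuous function

$$
\nu\longmapsto\min_{\|K\|_\infty\le L}\iint|B-K|\,d\nu\,d\nu
$$

is therefore bounded away from zero on the compact set $\mathcal M$. The restriction on $K$ does not change the minimum. The theorem now follows from Proposition 2a), provided that some model and sampler have these weights.

*Step 4: The model and the sampler.* Take $\rho_n=1$ and $W(i,j)=(i+j+1)/(2N+2)$. The communities have distinct expected degrees. Assign each vertex to the community whose expected degree is nearest to its observed degree. By Hoeffding's inequality and a union bound, all assignments are correct with probability tending to one. Select each pair independently with probability $\min\{1,g_{ij}/n^2\}$, where $g_{ij}$ is computed from the assigned communities. This scheme satisfies Assumption 2. ∎
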